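# The Price of Uniform Stability in Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform transductive stability is a standard route to generalization bounds for graph neural networks (GNNs), but such bounds do not say how well a stable learner can predict. We determine this for the two-class contextual stochastic block model with constant average degree, feature dimension proportional to the number of nodes, a constant fraction of labelled nodes, and squared loss. With $m$ labels, the best test error among all $\gamma$-stable learners converges to one explicit value for $C/m\le\gamma\ll m^{-1/2}$, and to a strictly smaller one for $\sqrt{\log m/m}\ll\gamma\ll1$. Unconstrained learners do better still whenever the graph is informative. In the first regime the labels are worth one bit: it is optimal to cluster the nodes without labels and then use the labels to name the two clusters. The classical transductive stability bound vanishes only when $\gamma\ll m^{-1/2}$. In this model it therefore cannot certify any learner that improves on unsupervised clustering. The lower bounds hold for every architecture and training algorithm.

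## 1 Introduction

A learner is uniformly stable if exchanging one training example changes its predictions very little. Stability bounds the gap between training and test error (Bousquet & Elisseeff, 2002), and its transductive form (El-Yaniv & Pechyony, 2006) is widely used for node classification.

Our starting point is the paper *Generalization of Spectral Graph Neural Networks*, cited below as GSG. It studies spectral GNNs trained by gradient descent on the contextual stochastic block model (cSBM). It derives a stability estimate $\gamma=O(1/m)$ whose constant depends on graph homophily and polynomial order. It then converts this estimate into a generalization bound of order $\gamma\sqrt m+1/\sqrt m$.

A small gap is useful only together with a small error, since a constant predictor is perfectly stable. This leads to the question: *how much can any stable learner learn from its labels, and how does the answer depend on homophily?*

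We answer it in the two-class model that GSG analyzes. We use the scaling of its synthetic experiments, which have 5,000 nodes, 2,000 features, 3,000 labels and average degree 5. In this model labels have three uses:

1. They tell which cluster carries which name.
2. They help to estimate the direction that separates the classes in feature space.
3. They give evidence about the classes of nearby nodes.

Each use turns out to require its own scale of instability.

**Contributions.** All results concern this two-class model and the squared loss, in the limit of large graphs.

- We compute the optimal test error of $\gamma$-stable learners for $C/m\le\gamma\ll m^{-1/2}$, for $\sqrt{\log m/m}\ll\gamma\ll1$, and without a constraint (Theorem 4).
- We prove a model-free reduction that drives the lower bounds. A statistic with vanishing total influence responds only to the part of a signal that itself has vanishing total influence (Theorem 6).
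- We deduce that a learner certified by the classical stability bound cannot beat unsupervised clustering (Corollary 7).
- We show that all three optimal errors are symmetric in homophily and heterophily. On an explicit interval of homophily levels, a stable learner can beat the constant predictor at $\gamma=c/\sqrt m$ for every $c>0$, but not at $\gamma=o(1/\sqrt m)$ (Propositions 8 and 9).

## 2 Related Works

**Previous work.** Verma & Zhang (2019), Cong et al. (2021) and GSG bound the stability of particular GNN training algorithms. Martirosyan et al. (2026) give basis-dependent generalization bounds for spectral GNNs. For independent samples, Feldman & Vondrák (2019) and Bousquet et al. (2020) give stability bounds that remain useful above $m^{-1/2}$. Soloff et al. (2024) obtain an average form of stability by bagging. Chen et al. (2018) study a trade-off between stability and optimization speed. Nagarajan & Kolter (2019) show limits of uniform convergence, in a spirit close to our Corollary 7.

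The cSBM was introduced by Deshpande et al. (2018), and Lu & Sen (2023) proved its unsupervised threshold. Duranthon & Zdeborová (2024) derived, by the cavity method, an algorithm that combines belief propagation with approximate message passing, and conjectured that it is optimal. Our upper bounds build on that algorithm. Shi et al. (2024) predict the risk of linear graph convolutions. Baranwal (2026) studies the value of depth when the feature dimension is fixed.

**Our work.** These results either fix an algorithm or impose no stability constraint. We optimize over all stable learners, and we know of no earlier exact result of this kind for node classification.

| Stability | What the labels supply | Optimal error |
|---|---|---|
| $C/m\le\gamma\ll m^{-1/2}$ | names of the clusters | $R_1$ |
| $\sqrt{\log m/m}\ll\gamma\ll1$ | also the feature direction | $R_2$ |
| unconstrained | also evidence about nearby nodes | $R_3$ |

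Table 1: The three regimes of Theorem 4. The last row is the Bayes error, included as a benchmark.

The proof borrows several tools. Removing rows and columns is the cavity method (Talagrand, 2011). The tree comparison is due to Evans et al. (2000), and its use as a scaling inequality follows Yu & Polyanskiy (2024). Lipschitz extension is a standard device in private graph analysis (Kasiviswanathan et al., 2013). The new ingredient is Theorem 6, which makes the cavity method apply to stable statistics.

## 3 Problem Setup

The labels $y\in\{\pm1\}^n$ are independent and uniform. Given $y$, the graph $G$ joins each pair $v,w$ independently with probability
$$\frac{d+\lambda\sqrt d\,y_vy_w}{n}=\frac dn(1+\theta y_vy_w),\qquad \theta=\lambda/\sqrt d .$$
The limiting edge homophily is $H_{edge}=(1+\theta)/2$. The feature matrix is
$$X=\sqrt{\mu/n}\;yu^\top+W\in\mathbb R^{n\times f},$$
where the hidden vector $u$ and the noise $W$ have independent standard Gaussian entries. This is the model of Section 5 of GSG, with the Gaussian $u$ of Deshpande et al. (2018) and with features multiplied by $\sqrt f$. The training set $S$ is an independent uniform subset of size $m$.

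A *learner* maps $(G,X,S,y_S)$ to predictions $\hat y\in[-1,1]^n$. It may know the model parameters and use unlimited computation. Its test error is
$$\mathbb E\,\frac1{n-m}\sum_{v\notin S}(y_v-\hat y_v)^2 .$$
The constant predictor $0$ has error $1$. A randomized learner can be replaced by its mean.

### 3.1 Assumptions

**Assumption 1** (Sparse proportional regime). The parameters $d>0$, $|\lambda|<\sqrt d$ and $\mu>0$ are fixed. As $n\to\infty$, $f/n\to\varphi\in(0,\infty)$ and $m/n\to\alpha\in(0,1)$.

**Definition 2** ($\gamma$-Stability). A learner is *$\gamma$-stable* if, for all $G,X,y,S$, exchanging one node of $S$ with one node outside $S$ changes every $\hat y_v$ by at most $\gamma$. We write $\mathcal R_n(\gamma)$ for the infimum of the test error over such learners.

Taking $\gamma=2$ imposes no constraint. Corollary 7 treats the variant in which stability is stated for the loss and only for the realized data.

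### 3.2 A scalar equation

Consider a Galton–Watson tree with Poisson($d$) offspring. The root label is uniform, and each child agrees with its parent with probability $(1+\theta)/2$. At every node we observe $\sqrt a\,y_v+N(0,1)$. Each label, including that of the root $o$, is also revealed independently with probability $\beta$. Define
$$M_\beta(a)=\mathbb E\big[\mathbb E(y_o\mid\text{tree and observations})^2\big],\qquad g(b)=\frac{\varphi\mu^2b}{1+\mu b}.$$

**Lemma 3.** *For $\beta\in[0,1)$, the function $M_\beta$ is continuous and strictly increasing on $(0,\infty)$. The equation*
$$a=g(M_\beta(a))\tag{1}$$
*has a unique positive solution $a_\beta$ if $\beta>0$ or $\lambda^2+\varphi\mu^2>1$. Otherwise it has none and $M_0(0+)=0$; we then set $a_0=0$. For $a>0$, the inequality $a\le g(M_\beta(a))$ holds exactly when $a\le a_\beta$. The value $a_0$ is continuous in $\mu$.*

The proof is in Appendix B. The number $a_\beta$ will be the signal-to-noise ratio of a node's features after $u$ has been estimated using a fraction $\beta$ of the labels.

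## 4 General Results

**Theorem 4** (The Price of Stability). *Under Assumption 1, let*
$$R_1=1-M_0(a_0),\qquad R_2=1-M_0(a_\alpha),\qquad R_3=\frac{1-M_\alpha(a_\alpha)}{1-\alpha}.$$
*There is a constant $C$, depending only on the model parameters, such that:*

1. *if $\gamma_n\ge C/m$ and $\gamma_n\sqrt m\to0$, then $\mathcal R_n(\gamma_n)\to R_1$;*
2. *if $\gamma_n\sqrt{m/\log m}\to\infty$ and $\gamma_n\to0$, then $\mathcal R_n(\gamma_n)\to R_2$;*
3. *$\mathcal R_n(2)\to R_3$.*

*Moreover $R_1>R_2\ge R_3$, and $R_2>R_3$ when $\lambda\ne0$. The value $R_1$ is attained by a learner that, with probability tending to one, outputs one of two vectors $\pm z(G,X)$ computed without labels.*

*Remark.* Improving stability from $o(m^{-1/2})$ to $O(1/m)$ costs nothing in the limit. Neither does improving it from $o(1)$ to just above $\sqrt{\log m/m}$.

The difficult part is the lower bound in case 1. If the labels were independent given $(G,X)$, a bounded-differences inequality would show that each prediction is nearly constant in $y$. But the conditional law of the labels is a spin glass with both sparse and dense interactions. We avoid proving concentration for it by using the following notion. Write $y^w$ for $y$ with coordinate $w$ flipped. Write $\Delta_wF=F(y^w)-F(y)$, with all other arguments held fixed.

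**Definition 5** (Flat statistics). A sequence of vector-valued statistics $F=F_n$ is *flat outside $J\subseteq[n]$* if its Euclidean norm is bounded uniformly in all arguments and in $n$, and
$$\mathcal E(F):=\mathbb E\sum_{w\notin J}\|\Delta_wF\|^2\longrightarrow0 .$$

**Theorem 6** (Flat Statistics See Only Flat Signals). *Let $(D,y)$ be any sequence of random pairs with $y\in\{\pm1\}^n$, and let $J=J(D)$. Let $s=P(D)y/\sqrt n$, where $\|P\|_{op}$ is uniformly bounded. For fixed $k$, let $t\in\mathbb R^k$ be a tight random vector whose conditional law given $(D,y)$ depends only on $(D,y_J)$. Let $N$ be an independent standard Gaussian matrix.*

*Every subsequence has a further subsequence on which there is a vector $\bar s(D,y)$, flat outside $J$, such that:*

1. *$\langle s-\bar s,\bar s\rangle\to0$ in $L^2$;*
2. *every real statistic $F(D,y,t,Z)$ that is flat outside $J$ under the law $Z=ts^\top+N$ satisfies*
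$$\mathbb EF(D,y,t,\,ts^\top+N)-\mathbb EF(D,y,t,\,t\bar s^\top+N)\to0 .$$

The proof is in Appendix A.

*Proof sketch for Theorem 4.* Let $Q$ measure how well flat statistics can estimate $y$, and let $A$ measure how well they can estimate $u$. By Theorem 6, a flat statistic reads a column of $X$ as an observation of $u_j$ with signal-to-noise ratio at most $\mu Q$. Hence $A\le g(Q)$. It reads each row near a node as an observation of a label with signal-to-noise ratio at most $A$. Hence $Q\le M_0(A+)$. Lemma 3 then forces $A\le a_0$. Exempting the training labels from flatness gives $A\le a_\alpha$ instead, and this yields the other two lower bounds. Appendix C proves the lower bounds, and Appendix D constructs matching learners. $\square$

## 5 Further Analysis

### 5.1 What the stability bound can certify

The bound of El-Yaniv & Pechyony (2006), used as Theorem 9 of GSG, has order $\gamma\sqrt m+1/\sqrt m$ when the loss range, the confidence level and $\alpha$ are fixed. It tends to zero exactly when $\gamma\sqrt m\to0$.

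**Corollary 7.** *Under Assumption 1, suppose that with probability tending to one the realized $(G,X,y)$ has the following property. For every training set, every exchange changes the learner's squared loss at every node by at most $\gamma_n$, where $\gamma_n\sqrt m\to0$. Then the learner's test error is at least $R_1-o(1)$. The same conclusion holds if the hypothesis is stated for the cross-entropy loss.*

### 5.2 The role of homophily

**Proposition 8.** *Each of $R_1,R_2,R_3$ is even in $\lambda$ and nonincreasing in $|\lambda|$. Moreover $R_1=1$ if and only if*
$$d\,(2H_{edge}-1)^2+\varphi\mu^2\le1 .\tag{2}$$

GSG argues from its upper bound that moderate homophily is the hardest case. Proposition 8 establishes that shape for the optimal errors themselves. In region (2), the next result locates the first transition with no logarithmic loss.

**Proposition 9.** *Under Assumption 1, $\limsup_n\mathcal R_n(c/\sqrt m)<1$ for every $c>0$.*

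The proofs of these three results are in Appendix E.

### 5.3 Practical implications

**Stability estimates for GNNs.** Suppose a GNN has limiting test error below $R_1$ in this model. Then its stability is at least of order $m^{-1/2}$, whatever its polynomial order, basis or optimizer. In an estimate $\gamma\le C/m$, the constant must therefore grow at least like $\sqrt m$.

**Limits of sharper bounds.** A generalization bound that needs only $\gamma\to0$ can cover learners with error $R_2$. It cannot cover the remaining gain $R_2-R_3$, which comes from using nearby labels.

## 6 Conclusion, Limitations, and Future Work

In the sparse two-class cSBM with high-dimensional features, the scale of uniform stability decides which uses of the labels are available. Below $m^{-1/2}$ they only name the clusters.

The results are asymptotic, and we report no experiments. We do not determine the optimal error for $\gamma$ between orders $m^{-1/2}$ and $\sqrt{\log m/m}$, or for a fixed $\gamma<2$. The matching stable learners use the model parameters and are not claimed to be efficient.

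The theorem concerns squared error and not the accuracy of $\operatorname{sign}(\hat y_v)$. This distinction is necessary, because shrinking all predictions improves stability without changing their signs. The transition windows and models with more classes are natural next questions.

## A Flat Statistics

### A.1 A lemma for Theorem 6

**Lemma 10** (Gaussian smoothing). *Let $F:\mathbb R^p\to\mathbb R$ be bounded and measurable, and let $\bar F(z)=\mathbb EF(z+N)$ with $N$ standard Gaussian. If $\|z-z_0\|\le K$, then*
$$\|\nabla^j\bar F(z)\|_F\le C_{j,K}\,\big(\mathbb EF(z_0+N)^2\big)^{1/2},$$
*where $C_{j,K}$ does not depend on $p$.*

*Proof.* Let $c_l$ be the tensor of degree-$l$ Hermite coefficients of $F(z_0+\cdot)$. Parseval's identity gives $\sum_l\|c_l\|_F^2/l!=\mathbb EF(z_0+N)^2$. Also
$$\bar F(z_0+\zeta)=\mathbb E\big[F(z_0+N)e^{\langle\zeta,N\rangle-\|\zeta\|^2/2}\big]=\sum_l\frac{\langle c_l,\zeta^{\otimes l}\rangle}{l!}.$$
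Differentiating termwise gives the claim with $C_{j,K}=\sum_l\sqrt{(l+j)!}\,K^l/l!<\infty$. $\square$

### A.2 Proof of Theorem 6

Since $\|P\|_{op}$ is bounded, for every matrix $H$ we have
$$\|s\|\le C,\qquad\|\Delta_ws\|\le\frac C{\sqrt n},\qquad\sum_w\|H\Delta_ws\|^2\le\frac{C\|H\|_F^2}{n}.\tag{3}$$

(1) **The best flat approximation.** Let $e$ be the infimum of $\lim\mathbb E\|s-V\|^2$ over all further subsequences and all $V(D,y)$ flat outside $J$ for which the limit exists. Projecting $V$ onto the ball of radius $C$ increases neither this error nor $\mathcal E(V)$. A diagonal argument therefore gives a subsequence and a flat $\bar s$ attaining $e$.

Put $\xi=s-\bar s$. If $V$ is flat on this subsequence, so is $\bar s\pm\varepsilon V$. Minimality gives $\limsup|\mathbb E\langle\xi,V\rangle|\le\varepsilon\sup\|V\|^2/2$. Hence
$$\mathbb E\langle\xi,V\rangle\to0\quad\text{for every flat }V(D,y).\tag{4}$$

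(2) **The first claim.** Let $\zeta=\langle\xi,\bar s\rangle$. Then $\Delta_w\zeta=\langle\Delta_ws,\bar s\rangle+O(\|\Delta_w\bar s\|)$, so $\zeta$ is flat by (3). Thus $\zeta\bar s$ is flat, and (4) gives $\mathbb E\zeta^2\to0$.

(3) **Interpolation.** By tightness we may multiply $F$ by the indicator of $\|t\|\le K$. Put
$$\bar F_{y,t}(z)=\mathbb E_NF(D,y,t,z+N),\qquad z_\tau(y)=t\big((1-\tau)s(y)+\tau\bar s(y)\big)^\top .$$
Let $\nu$ be the conditional law of $t$. By the fundamental theorem of calculus, the difference in the second claim equals $\mathbb E\langle\xi,V\rangle$, where
$$V(D,y)=\int\!\!\int_0^1\nabla\bar F_{y,t}(z_\tau(y))^\top t\;d\tau\,\nu(dt\mid D,y_J).$$
Lemma 10 shows that $V$ is bounded. By (4), it remains to prove $\mathcal E(V)\to0$.

(4) **Flatness of $V$.** Flipping $w\notin J$ leaves $\nu$ unchanged. It changes the gradient in the integrand by
$$\nabla(\bar F_{y^w,t}-\bar F_{y,t})(z_\tau(y^w))+\Big[\nabla\bar F_{y,t}(z_\tau(y^w))-\nabla\bar F_{y,t}(z_\tau(y))\Big].$$
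Apply Lemma 10 to the first term with base point $ts(y)^\top$. Its squared norm is at most $C\,\mathbb E_N(\Delta_wF)^2$, evaluated at $Z=ts(y)^\top+N$.

The second and third derivatives of $\bar F_{y,t}$ have bounded Frobenius norm. By Taylor's formula, the bracket equals
$$(1-\tau)\nabla^2\bar F_{y,t}(z_\tau(y))\big[t\,\Delta_ws^\top\big]+O\big(\|\Delta_ws\|^2+\|\Delta_w\bar s\|\big).$$
This Hessian does not depend on $w$. Squaring, summing over $w$ with (3), and applying Jensen's inequality gives
$$\mathcal E(V)\le C\big(\mathcal E(F)+\mathcal E(\bar s)+1/n\big)\to0.\qquad\square$$

## B The Tree Problem

### B.1 Cited results

A *binary symmetric-input channel*, below simply a *channel*, is a mixture of binary symmetric channels whose parameter is revealed. Write $B_\psi U$ for the channel that first multiplies its input by an independent sign of mean $\psi\in[0,1]$ and then applies $U$. It is a degraded version of $U$. Write $U_1\otimes U_2$ for two conditionally independent observations of the same input.

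**Tree comparison** (Evans et al., 2000, Section 6). The channel $B_\psi(U_1\otimes U_2)$ is a degraded version of $B_\psi U_1\otimes B_\psi U_2$. They prove this for binary symmetric channels. It extends to mixtures by conditioning, and to more factors by induction.

**Boundary irrelevance** (Yu & Polyanskiy, 2024). Define $M_\beta^R(a)$ like $M_\beta(a)$, using the observations at depth less than $R$ together with all labels at depth $R$. For every $a>0$, $M^R_\beta(a)\to M_\beta(a)$ as $R\to\infty$.

Negative $\theta$ reduces to positive $\theta$ by flipping all labels and observations at odd depth.

We also use standard local convergence. The labelled neighbourhoods of finitely many random nodes of $G$ converge in total variation to independent copies of the tree. Consequently, averages of bounded local functions converge in probability.

### B.2 Proof of Lemma 3

Fix a finite tree. Replace each Gaussian observation by $l$ independent binary observations of correlation $\sqrt{a/l}$. Let $U_a$ be the channel from the root label to all observations.

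We claim that $B_\psi U_a$ is a degraded version of $U_{\psi^2a}$. Indeed, $U_a$ is a product of the observations at the root and the channels through its children. Each factor of $U_{\psi^2a}$ dominates $B_\psi$ applied to the corresponding factor of $U_a$. This is immediate at the root and follows by induction on depth for the children. The tree comparison proves the claim.

Applying $B_\psi$ multiplies the posterior mean by $\psi$. Letting $l\to\infty$, the central limit theorem for the log-likelihood ratios gives
$$M_\beta(\psi^2a)\ge\psi^2M_\beta(a)\tag{5}$$
on every finite tree. Martingale convergence extends (5) to the infinite tree.

The function $M_\beta$ is nondecreasing on every tree, and strictly increasing when the root is isolated. With (5), this gives continuity and strict monotonicity, and shows that $a/M_\beta(a)$ is nondecreasing. Now $a\le g(M_\beta(a))$ is equivalent to
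$$\frac a{M_\beta(a)}+\mu a\le\varphi\mu^2 .\tag{6}$$
The left side is continuous and strictly increasing to infinity. If $\beta>0$, it tends to $0$ as $a\downarrow0$.

If $\beta=0$, a first-order expansion on a finite tree gives $M_0(a)/a\to\sum_v\theta^{2\,\mathrm{depth}(v)}$. This ratio is monotone in both $a$ and the truncation depth. Monotone convergence therefore gives $M_0(a)/a\to\sum_{r\ge0}\lambda^{2r}$ on the random tree. So the left side of (6) tends to $(1-\lambda^2)_+$.

This proves the statements on existence and uniqueness. When $a_0=0$ we have $\lambda^2<1$, so $M_0(0+)=0$. Continuity in $\mu$ follows from the strict monotonicity in (6). $\square$

## C Lower Bounds

Set $S_0=\emptyset$ and $S_\alpha=S$, and let $\beta\in\{0,\alpha\}$. In this appendix a statistic is a function of $(G,X,S,y)$ and of auxiliary randomness independent of the model. It may depend on all the labels.

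Call a statistic *$\beta$-flat* if it is flat outside $S_\beta\cup J$. Here $J$ must have bounded size and be determined by $G$, $S$ and the auxiliary randomness.

Let $\Gamma(V,x)=2\langle V,x\rangle-\|V\|^2$, the reduction in squared error obtained by estimating $x$ with $V$. Define
$$Q_\beta=\inf\{b>0:\ \mathbb P(\Gamma(V,y/\sqrt n)>b)\to0\text{ for every $\beta$-flat }V\},$$
$$A_\beta=\inf\{a>0:\ \mathbb P(\Gamma(V,\sqrt{\mu/n}\,u)>a)\to0\text{ for every $\beta$-flat }V\}.$$
Both are finite. A statistic defined on a subsequence can be extended by zero, so these bounds also apply along subsequences. It suffices to prove each estimate below on a further subsequence of an arbitrary subsequence.

We will use the following simulation. If $\|\bar s\|^2\le a$, then an observation $t\bar s+N$ of a scalar $t$ can be generated from $\omega=\sqrt a\,t+N(0,1)$ as
$$\bar s\,\omega/\sqrt a+N\big(0,\,I-\bar s\bar s^\top/a\big).\tag{7}$$

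### C.1 Lemmas for Theorem 4

**Lemma 11** (Columns). *$A_\beta\le g(Q_\beta)$.*

*Proof.* Let $V$ be $\beta$-flat. Fix $b>Q_\beta$ and put $\rho=\mu b/(1+\mu b)$. Let $z_j$ be $\sqrt{n/\mu}\,V_j$ clipped to $[-K,K]$. Then
$$\Gamma(V,\sqrt{\mu/n}\,u)\le\frac\mu n\sum_{j\le f}\Big[2u_jz_j-z_j^2+(|u_j|-K)_+^2\Big].\tag{8}$$

Choose $k$ distinct columns using fresh randomness, and let $t$ list the corresponding $u_j$. Let $T$ be the average of $2u_jz_j-z_j^2$ over these columns. It differs from the average over all columns by at most $C_K/\sqrt k$ in $L^2$. A randomly chosen $z_j$ has $\mathcal E(z_j)\le\frac n{\mu f}\mathcal E(V)$. Hence
$$F=\mathbf 1\{\|t\|\le k\}\min\{1,(T-\rho)_+\}$$
is flat outside the same set as $V$.

Apply Theorem 6 with $s=\sqrt{\mu/n}\,y$. Take $D$ to consist of $G$, $S$, the auxiliary randomness and the other columns. The vector $t$ is independent of $(D,y)$. The resulting $\bar s$ is $\beta$-flat, and
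$$\Gamma(\bar s/\sqrt\mu,\,y/\sqrt n)=\|\bar s\|^2/\mu+o_P(1).$$
So $\|\bar s\|^2\le\mu b$ with probability tending to one.

After replacing $s$ by $\bar s$, generate the chosen columns by (7) from $\omega_i=\sqrt{\mu b}\,t_i+N(0,1)$. Condition on $D$, $y$, $\omega$ and the simulation noise. The $z_i$ are then fixed. The $t_i$ are independent, with means $b_i=\mathbb E(t_i\mid\omega_i)$ and variances at most one. Moreover
$$T\le\frac1k\sum_ib_i^2+\frac2k\sum_i(t_i-b_i)z_i .\tag{9}$$
The $b_i$ are independent with $\mathbb Eb_i^2=\rho$. Thus $\limsup\mathbb EF\le C_K/\sqrt k$. Theorem 6 transfers this bound to the original model.

Since $\mathbb P(\|t\|>k)\le1/k$, letting $k\to\infty$ shows that the average over all columns is at most $\rho+o_P(1)$. Letting $K\to\infty$ in (8) gives $A_\beta\le\mu\varphi\rho=g(b)$. Finally let $b\downarrow Q_\beta$. $\square$

**Lemma 12** (Rows). *Let $z\in[-1,1]^n$ be a statistic such that $z/\sqrt n$ is $\beta$-flat, and let $a>A_\beta$. Then*
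$$\frac1n\sum_v(2y_vz_v-z_v^2)\le M_{\beta'}(a)+o_P(1)$$
*with $\beta'=\beta$. If also $\max_{v,w}|\Delta_wz_v|\to0$ uniformly, the bound holds with $\beta'=0$.*

*Proof.* Fix integers $R,k,K\ge1$ and draw fresh uniform nodes $v_1,\dots,v_k$. Let $\Omega$ be the event that their radius-$R$ balls are disjoint trees with at most $K$ nodes in total. On $\Omega$, let $\Lambda$ be the set of nodes at distance less than $R$ from some $v_i$. Otherwise let $\Lambda=\emptyset$. Put
$$T=\frac1k\sum_i(2y_{v_i}z_{v_i}-z_{v_i}^2),\qquad F=\mathbf 1_\Omega\min\{1,(T-M^R_{\beta'}(a))_+\}.$$
Let $J'$ be the exceptional set $S_\beta\cup J$ of $z$, enlarged on $\Omega$ by the balls. Then $F$ is flat outside $J'$.

(1) **Conditional law of the removed part.** Let $D$ consist of $G$, $S$, the auxiliary randomness and the rows $X_{\Lambda^c}$. Condition on $(D,y_{\Lambda^c})$. The law of $y_\Lambda$ is proportional to
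$$\prod_{\text{edges }vw\text{ meeting }\Lambda}(1+\theta y_vy_w)\cdot\exp\Big(-\frac{d\theta}n\sum_{v\in\Lambda}y_v\sum_{w\notin\Lambda}y_w+O(1/n)\Big).$$
The exponential comes from the non-edges. It is bounded above and below, and tends to one in probability.

Let $c_n=1+\mu|\Lambda^c|/n$. Conditionally, $u$ is independent of $y_\Lambda$ and Gaussian with covariance $I/c_n$. The conditional mean of $\sqrt{\mu/n}\,u$ is
$$s=\frac{Py_{\Lambda^c}}{\sqrt n},\qquad P=\frac{\mu X_{\Lambda^c}^\top}{c_n\sqrt n}.$$
With probability tending to one, $\|P\|_{op}\le C$. We set $P$ and $F$ to zero otherwise.

Given also $t=y_\Lambda$, the matrix $X_\Lambda$ has mean $ts^\top$ and independent columns with covariance $\Sigma=I+\mu tt^\top/(c_nn)$. Replacing $\Sigma$ by $I$ gives a law at relative entropy $O(f/n^2)$. Its density with respect to the original law is at most $(\det\Sigma)^{f/2}=O(1)$.

We therefore drop the non-edge factor and replace $\Sigma$ by $I$. This changes $\mathbb EF$ by $o(1)$. Because the new law has bounded density, $F$ remains flat. The law of $(D,y_{\Lambda^c})$ is unchanged, and the conditional law of $t$ now depends on labels only through the boundaries of the balls.

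(2) **Reduction.** Apply Theorem 6 with exceptional set $J'$, padding $t$ with zeros and $y_{\Lambda^c}$ with ones. The vector $\bar s(D,y_{\Lambda^c})$ is $\beta$-flat in the original model. There,
$$\Gamma(\bar s,\sqrt{\mu/n}\,u)=\Gamma(\bar s,s)+o_P(1)=\|\bar s\|^2+o_P(1).$$
Hence $\|\bar s\|^2\le a$ with probability tending to one. It suffices to bound $\mathbb EF$ in the *reduced model*, where $X_\Lambda=t\bar s^\top+N$.

(3) **Removing direct dependence on the labels.** Let $\Lambda_0=\Lambda\setminus S_{\beta'}$. In the original model, $\sum_i\sum_{w\in\Lambda_0}|\Delta_wz_{v_i}|\to0$ in probability. Under the additional hypothesis this is immediate. For $\beta'=\beta$ it follows from flatness, because $J$ misses the random balls with probability tending to one.

In the model of step (1), each value of $t$ has conditional probability bounded below. Also, Gaussian laws with identity covariance and boundedly separated means are mutually contiguous. The same convergence therefore holds in the reduced model, for every assignment of the label arguments in $\Lambda$. Flipping at most $K$ labels one at a time, we may evaluate each $z_{v_i}$ with its arguments $y_{\Lambda_0}$ set to $+1$. This changes $\mathbb EF$ by $o(1)$.

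(4) **The tree bound.** Generate the rows by (7) from $\omega_v=\sqrt a\,y_v+N(0,1)$, for $v\in\Lambda$. Condition on $D$, all labels outside $\Lambda_0$, $\omega$ and the simulation noise. The $z_{v_i}$ are fixed, and the $y_{v_i}$ are independent. Their means $b_i$ are the tree posterior means that define $M^R_{\beta'}(a)$.

Inequality (9) applies with $t_i=y_{v_i}$. By local convergence, $\limsup\mathbb EF\le C/\sqrt k$ with an absolute constant $C$. Also $T$ is within $C/\sqrt k$ of the average over all nodes in $L^2$. Let $K\to\infty$, so that $\limsup\mathbb P(\Omega^c)\to0$. Then let $k\to\infty$, and finally let $R\to\infty$ using boundary irrelevance. $\square$

### C.2 Proof of the lower bounds in Theorem 4

Clipping the coordinates of $\sqrt nV$ to $[-1,1]$ preserves flatness and does not decrease $\Gamma(V,y/\sqrt n)$. Lemma 12 therefore gives $Q_\beta\le M_\beta(a)$ for every $a>A_\beta$. If $A_\beta>0$, Lemma 11 and continuity give $A_\beta\le g(M_\beta(A_\beta))$. By Lemma 3, in all cases
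$$A_\beta\le a_\beta,\qquad Q_\beta\le M_\beta(a_\beta).\tag{10}$$

Let $\hat y$ be $\gamma_n$-stable. A training label can be flipped by exchanging its node out and then back in with the other label. Hence $|\Delta_w\hat y_v|\le2\gamma_n$.

The expected training and test errors differ by at most $4\gamma_n$. Indeed, exchanging a uniform training node with a uniform test node turns it into a uniform test node of a uniform training set. So when $\gamma_n\to0$ we may average the error over all nodes.

*Case 1.* We have $\sum_w\|\Delta_w\hat y\|^2/n\le4m\gamma_n^2\to0$, so $\hat y/\sqrt n$ is $0$-flat. Lemma 12 with $a\downarrow a_0$ gives error at least $R_1-o(1)$.

*Case 2.* For every learner, $\hat y/\sqrt n$ is $\alpha$-flat, since it does not depend on labels outside $S$. The second part of Lemma 12, with $a\downarrow a_\alpha$, gives error at least $R_2-o(1)$.

*Case 3.* Set $z=y$ on $S$ and $z=\hat y$ elsewhere. Lemma 12 with $\beta'=\alpha$ bounds the error over all nodes below by $1-M_\alpha(a_\alpha)-o(1)$. Dividing by $1-\alpha$ gives $R_3-o(1)$. $\square$

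## D Upper Bounds

### D.1 Estimating the feature direction

Encode a labelled set by $\sigma\in\{-1,0,1\}^n$, with $0$ for an unlabelled node.

**Lemma 13.** *Suppose a uniform set of asymptotic density $\beta\in(0,1)$ is labelled, and let $\varepsilon>0$. There are constants $\kappa\ge M_\beta(a_\beta)-\varepsilon$ and $a\in(a_\beta-\varepsilon,a_\beta]$, and maps $x(G,X,\sigma)\in[-1,1]^n$ and $q(G,X,\sigma)\in\mathbb R^f$, such that in probability*
$$\frac{\langle x,y\rangle}n\to\kappa,\qquad\frac{\|x\|^2}n\to\kappa,\qquad\|q\|\to1,\qquad\langle q,\sqrt{\mu/n}\,u\rangle\to\sqrt a .$$
*For each $C$ there is $L$ with the following property. Whenever $\|X\|_{op}\le C\sqrt n$, changing $j$ entries of $\sigma$ and zeroing $r$ rows of $X$ changes $q$ by at most $L\sqrt{(j+r)/n}$.*

*Proof.* We use the state evolution theorem of Berthier et al. (2020, Theorem 1), in the following form. Let $e_t:\mathbb R^n\to\mathbb R^n$ and $h_t:\mathbb R^f\to\mathbb R^f$ be deterministic, uniformly Lipschitz maps, with $e_0$ constant and $h_{-1}=0$. Consider
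$$U^t=W^\top e_t(V^t)/\sqrt n-b_th_{t-1}(U^{t-1}),\qquad V^{t+1}=Wh_t(U^t)/\sqrt n-c_te_t(V^t).$$
Assume that the normalized expected inner products of these maps converge on jointly Gaussian inputs with independent, identically distributed coordinates. Define recursively
$$\varsigma_t^2=\lim\mathbb E\|e_t(\tau_tN)\|^2/n,\qquad\tau_{t+1}^2=\lim\mathbb E\|h_t(\varsigma_tN)\|^2/n,$$
and assume these are positive. Let $b_t$ and $c_t$ be the expected divergences of $e_t$ and $h_t$ at these Gaussian inputs, divided by $n$. Then every uniformly pseudo-Lipschitz function of $U^t$, or of $V^t$, is within $o_P(1)$ of its expectation at $\varsigma_tN$, or at $\tau_tN$, respectively.

Our algorithm starts from $x^0=\sigma$, $p^{-1}=0$ and $\kappa_0=\beta$, and iterates
$$p^t=\frac{X^\top x^t}{\sqrt n}-b_tp^{t-1},\qquad r^{t+1}=\frac{Xp^t}{\sqrt n}-\varphi x^t,\qquad x^{t+1}=\eta_{t+1}(r^{t+1}).$$
Set $\ell_{t+1}=\mu\varphi\kappa_t$ and $\tau_{t+1}^2=\varphi(\mu\kappa_t^2+\kappa_t)$, so that $\ell_{t+1}^2/\tau_{t+1}^2=g(\kappa_t)$.

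Call a node *regular* if its radius-$R$ ball is a tree with all degrees at most $K$. At a regular node, $\eta_t$ is the tree posterior mean given $\sigma$ and $r^t$ on the ball, treating $r^t_w$ as $\ell_ty_w+\tau_tN(0,1)$. At other nodes it is zero. Each output depends on boundedly many inputs with bounded derivatives, and each input affects boundedly many outputs. So $\eta_t$ is uniformly Lipschitz.

Let $\kappa_t$ be the limiting mean square of $\eta_t$ on these Gaussian inputs. As $\eta_t$ is a posterior mean, $\kappa_t$ is also its limiting correlation with $y$. Let $b_t$ be the limit of its expected divergence divided by $n$.

Apply state evolution conditionally on $(G,y,\sigma,u)$, with
$$e_0=\sigma,\qquad e_t(V)=\eta_t(V+\ell_ty),\qquad h_t(U)=U+\sqrt\mu\,\kappa_tu .$$
The required limits exist by local convergence, almost surely along subsequences. The signal contributes $\sqrt\mu\,u\langle y,x^t\rangle/n$ to $p^t$ and $\sqrt\mu\,y\langle u,p^t\rangle/n$ to $r^{t+1}$. Induction on $t$, using $\|W\|_{op}=O(\sqrt n)$, gives
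$$\|p^t-U^t-\sqrt\mu\,\kappa_tu\|+\|r^{t+1}-V^{t+1}-\ell_{t+1}y\|=o_P(\sqrt n).$$
The claimed limits follow with $x=x^t$, $q=p^t/(\tau_{t+1}\sqrt n)$, $\kappa=\kappa_t$ and $a=g(\kappa_t)$.

As $K\to\infty$ and then $R\to\infty$, the recursion tends from below to $\kappa_{t+1}=M_\beta(g(\kappa_t))$. By Lemma 3, this recursion increases to $M_\beta(a_\beta)$. Choose $t$, $R$ and $K$ large enough, in that order.

For the last claim, each changed label or zeroed row directly affects boundedly many outputs of $\eta_t$, each by at most $2$. Zeroing $r$ rows changes $X^\top x^t/\sqrt n$ by at most $C\sqrt r$. All other changes pass through uniformly Lipschitz maps for a fixed number of steps. $\square$

### D.2 Attaining $R_2$ and $R_3$

Use Lemma 13 with $\beta=\alpha$, and fix a new radius $R$ and degree bound $K$. For a regular node $v$, compute $q^v$ after zeroing the rows of its ball. The noise $W_w$ in those rows is independent of $q^v$. Thus, for $w$ in the ball, the numbers $\langle X_w,q^v\rangle$ converge jointly to $\sqrt a\,y_w$ plus independent standard Gaussians.

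Let $F_v(\sigma)$ be the tree posterior mean computed from these numbers alone, and set $F_v=0$ at other nodes. Its limiting test error tends to $R_2$ as $\varepsilon\to0$ and the truncations are removed. Including the training labels of the ball in this posterior gives $R_3$ instead. This proves case 3.

It remains to make $F_v$ stable. Let $\sigma^*$ be the true training vector. Condition on everything except the noise in the zeroed rows. With probability tending to one the remaining matrix has norm at most $C\sqrt n$.

Suppose $\sigma$ is at Hamming distance $j$ from $\sigma^*$. Then $\langle W_w,q^v(\sigma)-q^v(\sigma^*)\rangle$ is a centred Gaussian with variance at most $L^2j/n$. Its absolute value exceeds $3Lj\sqrt{\log n/n}$ with probability at most $2n^{-9j/2}$. There are at most $(2n)^j$ such vectors $\sigma$. The signal part of $X_w$ contributes $O(\sqrt{j/n})$. A union bound shows that, with probability tending to one,
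$$|F_v(\sigma)-F_v(\sigma^*)|\le\delta_n\,d_H(\sigma,\sigma^*)\quad\text{for all }\sigma,\qquad\delta_n=C'\sqrt{\log n/n}.\tag{11}$$

Define
$$\hat y_v(\sigma)=\min_{\sigma'}\big\{F_v(\sigma')+\delta_n\,d_H(\sigma,\sigma')\big\}.$$
This lies in $[-1,1]$ and is $\delta_n$-Lipschitz for every $(G,X)$. An exchange changes two entries of $\sigma$, so the learner is $2\delta_n$-stable. On the event (11), $\hat y_v(\sigma^*)=F_v(\sigma^*)$. The limiting test error is therefore unchanged, which proves case 2. $\square$

### D.3 Attaining $R_1$

If $a_0=0$, predict zero. Otherwise put $M_*=M_0(a_0)$ and $U_*=a_0/(\mu\varphi)$.

(1) **Removing the labels.** Let $\mathrm{mmse}(\mu,\beta)$ be the minimum mean squared error per entry for $yu^\top$. The observations are $G$, $X$ and the labels of a uniform set $T$ of size $\lfloor\beta n\rfloor$.

In a Gaussian channel, the derivative of the mutual information with respect to the signal-to-noise ratio is half the total minimum mean squared error (Guo et al., 2005). With the chain rule this gives
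$$\frac f2\int_0^\mu\big[\mathrm{mmse}(\mu',0)-\mathrm{mmse}(\mu',\beta)\big]d\mu'=I(y_T;X\mid G,T)\le\beta n\log2 .$$
The integrand is nonnegative, and each error is nonincreasing in $\mu'$. Hence, for $0<h<\mu$,
$$\mathrm{mmse}(\mu,0)\le\mathrm{mmse}(\mu-h,\beta)+C\beta/h .$$

Apply Lemma 13 at $\mu-h$, with $q$ projected onto the ball of radius $2$. A suitable multiple of $xq^\top$ has limiting error per entry $1-\kappa a/((\mu-h)\varphi)$. We have $M_\beta\ge M_0$, and so $a_\beta\ge a_0$. Let $\varepsilon\to0$, then $\beta\to0$, then $h\to0$. For $\Theta=\mathbb E(yu^\top\mid G,X)/\sqrt{nf}$ we obtain
$$\liminf\mathbb E\|\Theta\|_F^2\ge M_*U_* .\tag{12}$$

(2) **One direction suffices.** Apply (10) to finitely many multiples of a $0$-flat $V$ and optimize over the multiple. For $V$ of the appropriate dimension this gives
$$|\langle V,u/\sqrt f\rangle|\le\sqrt{U_*}\,\|V\|+o_P(1),\qquad|\langle V,y/\sqrt n\rangle|\le\sqrt{M_*}\,\|V\|+o_P(1).\tag{13}$$

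Replace $\Theta$ by zero when $\|\Theta\|_F>2$. This preserves (12), because $\|\Theta\|_F\le\mathbb E(\|u\|/\sqrt f\mid G,X)$ and the right side tends to $1$ in $L^2$. The vector $V=\Theta^\top y/\sqrt n$ is then $0$-flat, with $\mathcal E(V)\le16/n$.

Let $\lambda_1$ be the top eigenvalue of $\mathbb E(yy^\top\mid G,X)/n$, and let $e$ be a corresponding unit eigenvector. We have
$$\mathbb E\big(\langle V,u/\sqrt f\rangle\mid G,X\big)=\|\Theta\|_F^2,\qquad\mathbb E\big(\|V\|^2\mid G,X\big)\le\lambda_1\|\Theta\|_F^2 .$$
The error term in (13) can be taken uniformly integrable. So there are $\rho_n\ge0$ with $\mathbb E\rho_n\to0$ and
$$\|\Theta\|_F^2\le\sqrt{U_*\lambda_1}\,\|\Theta\|_F+\rho_n .$$
This implies $\|\Theta\|_F^2\le U_*\lambda_1+2\rho_n$. By (12),
$$\mathbb E\langle e,y\rangle^2/n=\mathbb E\lambda_1\ge M_*-o(1).$$
The vector $e$ is $0$-flat, so (13) also gives $\langle e,y\rangle^2/n\le M_*+o_P(1)$. Therefore $\langle e,y\rangle^2/n\to M_*$ in probability.

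(3) **Choosing the sign.** Let $z$ be $\sqrt{nM_*}\,e$ clipped coordinatewise to $[-1,1]$, and let $\epsilon=\operatorname{sign}\langle e,y\rangle$. Then
$$\|y-\epsilon z\|^2/n\le1-M_*+o_P(1),$$
and consequently $\epsilon\langle z,y\rangle/n\ge M_*/2-o_P(1)$. Define
$$\hat y=z\cdot\operatorname{clip}_{[-1,1]}\Big(\frac4{M_*m}\sum_{w\in S}z_wy_w\Big).$$
This learner is $8/(M_*m)$-stable. Since $S$ is independent of $(z,y)$, the scalar factor equals $\epsilon$ with probability tending to one. For the same reason the test error is at most $1-M_*+o(1)=R_1+o(1)$. $\square$

### D.4 Strict inequalities

For $a>0$ we have $M_\alpha(a)>M_0(a)$, so (6) gives $a_\alpha>a_0$. Hence $R_1>R_2$.

The value $R_3$ is the error on the tree at $a_\alpha$ when the root label is hidden and each other label is revealed with probability $\alpha$. So $R_3\le R_2$. If $\theta\ne0$, the improvement is strict on the positive-probability event that the tree is a single edge and the child's label is revealed. This completes the proof of Theorem 4. $\square$

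## E Analysis of Properties

### E.1 Proof of Corollary 7

We may assume $\gamma_n\ge1/m$. For the squared loss, clip the predictions to $[-1+\varepsilon,1-\varepsilon]$. This changes the error by at most $4\varepsilon$, and an exchange now moves each prediction by at most $\gamma_n/(2\varepsilon)$. For the cross-entropy loss $-\log((1+y_v\hat y_v)/2)$, an exchange moves each prediction by at most $2\gamma_n$.

Given $(G,X)$, let $E$ be the set of labelings with the assumed property. Suppose $y,y'\in E$ differ at $j\le(n-m)/2$ nodes. At most $j$ exchanges turn $S$ into a set on which they agree. So their predictions differ by at most $C_\varepsilon j\gamma_n$. For larger $j$ the same bound holds because predictions are bounded.

Extend each prediction from $E$ to all labelings by the minimum formula of Appendix D.2, and clip to $[-1,1]$. Use zero if $E$ is empty. The resulting vector $z$ is $C_\varepsilon\gamma_n$-Lipschitz in each coordinate, so $z/\sqrt n$ is $0$-flat. It agrees with the learner with probability tending to one.

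The comparison of training and test errors in Appendix C.2 holds on $E$. Lemma 12 and (10) give the claim after letting $\varepsilon\to0$. $\square$

### E.2 Proof of Proposition 8

Flipping odd generations shows that $M_\beta$ depends on $\theta$ only through $|\theta|$. Since $B_\psi U$ is a degraded version of $U$, induction on depth shows that $M_\beta$ is nondecreasing in $|\theta|$. By (6), so is $a_\beta$. This proves the first statement.

By Lemma 3, $R_1=1$ exactly when $\lambda^2+\varphi\mu^2\le1$. Finally, $\lambda^2=d(2H_{edge}-1)^2$. $\square$

### E.3 Proof of Proposition 9

Let
$$T_v=\frac1{\sqrt m}\sum_{w\in S}y_w\operatorname{sign}\langle X_v,X_w\rangle,\qquad\hat y_v=\varepsilon\tanh T_v .$$
This learner is $2\varepsilon/\sqrt m$-stable. For a test node $v$, condition on $(u,y_v,X_v)$. The summands are independent signs with mean
$$2\Phi\big(\sqrt{\mu/n}\,\langle X_v,u\rangle/\|X_v\|\big)-1,$$
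where $\Phi$ is the standard normal distribution function. By the central limit theorem, jointly with $y_v$,
$$T_v\ \Rightarrow\ \sqrt{2\alpha\mu/\pi}\,\big(\sqrt{\mu\varphi}\,y_v+N\big)+N',$$
where $N$ and $N'$ are independent standard Gaussians. Hence $\mathbb E\,y_v\tanh T_v$ tends to a constant $c_0>0$. The limiting error is at most $1-2\varepsilon c_0+\varepsilon^2$. This is less than $1$ for $\varepsilon=\min(c/2,c_0)$. $\square$
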